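# On the sharp stability of network indices defined by entire matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance of a node $k$ in a network is often measured by the entry $f(A)_{kk}$ of a function of the adjacency matrix. Known bounds on how the variation of this score decays with the distance from the modified edges depend on the spectrum or the field of values, and they deteriorate in the presence of hubs. We show that, for undirected graphs with nonnegative weights, this information can be replaced by the scores of the nodes involved.

Let $f$ be entire of finite positive order, with positive and regularly decaying Taylor coefficients. Suppose that a perturbation of bounded total weight lies at distance at least $r$ from $k$. Suppose also that, before and after it, the score of $k$ is at most $e^{\alpha r}$ and those of the perturbed nodes are at most $e^{\beta r}$, where $\alpha,\beta>0$ are fixed. We prove that the largest possible variation of the score of $k$ is $e^{r\Phi(\alpha,\beta)+o(r)}$, with an explicit $\Phi$. This order is attained by inserting one edge in a simple graph.

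For $f=\exp$ the upper bound holds without the error term, and we also obtain bounds that use only the original scores. Up to factors depending only on the size of the perturbation, the $\ell^1$ variation of all scores is at most the total score $C_S$ of the perturbed nodes, and the logarithm of a score at distance $r$ varies by at most $C_S(3-2\sqrt2)^r$. The base $3-2\sqrt2$ is optimal.

## 1. Introduction

Ranking the nodes of a large network is a basic task in data analysis, and matrix functions provide some of the most widely used tools for it. If $A$ is the adjacency matrix and $f$ has positive Taylor coefficients, the $f$-centrality $c_k=f(A)_{kk}$ is a weighted count of the closed walks at $k$ [11, 12]. Network data are noisy and evolve in time, while the scores are expensive to compute. One would therefore like to know in advance whether a change in the edges can affect the leading nodes.

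Pozza and Tudisco [20] argued that changes among marginal nodes should not do so. Building on decay estimates for functions of sparse matrices [5, 6], they proved that the variation of $f(A)_{k\ell}$ decays exponentially with the distance of $k$ and $\ell$ from the modified edges. They left open how far their bounds can be tightened. Schweitzer [22] obtained related bounds for the Fréchet derivative, and Krylov methods for the update are analyzed in [3]. For Katz centrality there are update formulas [1], decay bounds [7], and a maximum principle for relative gains [8].

These decay estimates require a bound on the spectrum or on the field of values. They do not use the hypothesis behind the original intuition, namely that the perturbed nodes have small scores.

In this work we determine what the scores and the distance alone imply for undirected networks. For a class of entire functions that contains the exponential and the Mittag-Leffler functions [2], we find the exact exponential order of the worst possible variation of $c_k$ (Theorem 5.5). The data are the distance $r$ from $k$ to the perturbed set $S$ and upper bounds on the scores of $k$ and $S$ in both graphs. Nothing is assumed about the size, the degrees or the spectrum.

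The answer has a threshold. Take $f=\exp$, and let $e^\lambda\ge e^\mu$ be the bounds on the scores of $k$ and $S$. Then the worst variation has exponential order $e^\mu$ as long as
$$
\pi r\le\sqrt{\lambda^2-\mu^2},
$$
and it is exponentially smaller beyond this distance.

For the exponential we also prove inequalities that hold for every $r$ (Theorems 5.7 and 5.8). For instance, if one edge $\{s,s'\}$ is inserted in or removed from any simple graph, then the new scores $\tilde c_k$ satisfy
$$
\sum_k|\tilde c_k-c_k|\le e\,(c_s+c_{s'}),\qquad
\Big|\log\frac{\tilde c_k}{c_k}\Big|\le\sqrt e\,(c_s+c_{s'})\,(3-2\sqrt2)^{\mathsf d(k,\{s,s'\})}.
$$
To our knowledge, these are the first decay bounds for the variation of these indices that involve no spectral information.

Our tools have classical origins. We replace Faber polynomials by the weighted polynomials of Mhaskar, Rakhmanov and Saff [18, 21], and we write their potentials as averages of Green's functions of intervals, as in [14]. The extremal graphs imitate the recurrence coefficients of Freud weights [16]. For the exponential, the same linear growth appears in [19] as the fastest growth of Lanczos coefficients. Our use of analyticity in a strip follows an idea found in [9, 17]. The Golden–Thompson inequality was applied to edge insertions in [24].

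Section 2 fixes the notation, and Section 3 formulates the extremal problem. Section 4 introduces the rate function and the weighted polynomials. The main results are proved in Section 5. Section 6 evaluates the rates and shows that the decay fails for the resolvent and for directed graphs.

## 2. Networks, scores and spectral measures

A graph $G$ on $V=\{1,\dots,N\}$ is identified with a symmetric, entrywise nonnegative matrix $A$. Weights and loops are allowed. The graph is *simple* if it is unweighted and has no loops. The distance $\mathsf d(k,s)$ is the least number of edges in a walk from $k$ to $s$, and $e_k$ is the $k$-th canonical vector.

**Definition 2.1.** The function $f(x)=\sum_{n\ge0}\theta_nx^n$ is *admissible of order* $\sigma>0$ if all $\theta_n$ are positive and, for some $\tau,K>0$,
$$
\lim_{n\to\infty}n\,\theta_n^{\sigma/n}=e\sigma\tau,\qquad \theta_n^2\le K^2\theta_{n-1}\theta_{n+1}\quad(n\ge1).\tag{2.1}
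$$

For $\gamma>0$, the function $e^{\gamma x}$ is admissible of order $1$. The Mittag-Leffler function with $\theta_n=\gamma^n/\Gamma(1+n/\sigma)$ is admissible of order $\sigma$. Unless otherwise stated, $f$ is admissible, and $C$ denotes constants that depend neither on the graph nor on $r$.

We have $\log f(x)\sim\tau x^\sigma$ as $x\to+\infty$. The upper estimate is the formula for the type of an entire function [15], and the lower one follows by keeping only the term $n=\lfloor\sigma\tau x^\sigma\rfloor$. Hence, with
$$
B=(r/\tau)^{1/\sigma},
$$
we have, as $r\to\infty$,
$$
\log f(Bx)=rx^\sigma+o(r)\quad\text{uniformly on bounded subsets of }[0,\infty).\tag{2.2}
$$
Since $\log f(e^y)$ is convex in $y$, we also have $xf'(x)/f(x)\le\log f(ex)-\log f(x)$. Therefore
$$
f'(x)\le Cx^\sigma f(x)\qquad(x\ge1).\tag{2.3}
$$

Let $v_i$ be orthonormal eigenvectors of $A$ with eigenvalues $\lambda_i$, and put $\mu_{ks}=\sum_iv_i(k)v_i(s)\delta_{\lambda_i}$. Then $\mu_{kk}$ is a probability measure, and $\mu_{ks}$ annihilates all polynomials of degree less than $\mathsf d(k,s)$. For functions $W_1,W_2\ge0$, the Cauchy–Schwarz inequality gives
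$$
\int\sqrt{W_1W_2}\,d|\mu_{ks}|\le\Big(\int W_1\,d\mu_{kk}\int W_2\,d\mu_{ss}\Big)^{1/2}.\tag{2.4}
$$

By (2.1), each odd term of $f(|x|)$ is at most $K$ times the mean of its two neighbors. Thus $f(|x|)$ is at most $1+K$ times the even part of $f$. As $A\ge0$, the *score* $c_k=f(A)_{kk}$ satisfies
$$
\int f(|x|)\,d\mu_{kk}(x)\le(1+K)c_k.\tag{2.5}
$$

The perturbed graph $\tilde G$ has adjacency matrix $\tilde A=A+\delta A$, and all quantities attached to it carry a tilde. We write
$$
S=\{s:\ \delta A_{ss'}\ne0\text{ for some }s'\},\qquad w=\sum_{s,s'}|\delta A_{ss'}|.
$$
A shortest walk from $k$ to $S$ contains no modified edge, so $\mathsf d(k,S)$ is the same in both graphs. We shall use the identity
$$
\tilde A^n-A^n=\sum_{i+j=n-1}A^i\,\delta A\,\tilde A^j.\tag{2.6}
$$

Suppose that $A\le\tilde A$ entrywise and that $\varphi$ is entire with nonnegative coefficients. Then all the differences $\varphi(\tilde A)_{kk}-\varphi(A)_{kk}$ are nonnegative, and (2.6) gives
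$$
\sum_k\big(\varphi(\tilde A)_{kk}-\varphi(A)_{kk}\big)\le\operatorname{tr}\big(\delta A\,\varphi'(\tilde A)\big).\tag{2.7}
$$

## 3. Motivations

A node of degree $D$ in a simple graph forces the spectral radius to be at least $\sqrt D$, wherever that node lies. At a fixed distance, a bound based on the field of values thus tends to infinity with $D$, even when the hub has no influence on $k$ or $S$. Networks with hubs and a small diameter are the least favorable case for such bounds.

The scores carry more relevant information. By (2.5), a node with a small score gives very little spectral weight to large eigenvalues, whether or not such eigenvalues exist. Moreover, the scores of $G$ are already known when one asks whether they need updating.

We are led to the following problem. Given $\alpha,\beta>0$ and an integer $r\ge1$, how large can $|\tilde c_k-c_k|$ be if
$$
\mathsf d(k,S)\ge r,\qquad c_k,\tilde c_k\le e^{\alpha r},\qquad c_s,\tilde c_s\le e^{\beta r}\quad(s\in S)\,?\tag{3.1}
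$$
For a single graph, the form of the last two conditions is only a normalization. It puts the distance and the logarithms of the scores on the scale on which they compete. In what follows, all terms $o(r)$ depend only on $f$, $\alpha$ and $\beta$.

## 4. Weighted polynomials

Let $g(y)=\log|y+\sqrt{y^2-1}|\ge0$ be the Green's function of $\mathbb C\setminus[-1,1]$. It is continuous on $\mathbb C$, vanishes on $[-1,1]$, and equals $\operatorname{arccosh}|y|$ for other real $y$. For $\alpha\ge0$ and $m\ge\alpha^{1/\sigma}$, set
$$
u_\alpha(m)=\frac\sigma\pi\int_{\alpha^{1/\sigma}}^m\frac{y^\sigma\,dy}{\sqrt{m^2-y^2}} .
$$
The substitution $y=mv$ shows that $u_\alpha$ is a continuous increasing bijection onto $[0,\infty)$, of class $C^1$ in the interior. Let $m_\alpha$ be its inverse. This is the Mhaskar–Rakhmanov–Saff number of the external field $(|x|^\sigma-\alpha)_+/2$. For $\sigma=1$ it is
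$$
m_\alpha(u)=\sqrt{\alpha^2+\pi^2u^2}.
$$
We need the following form of Abel's inversion formula.

**Lemma 4.1.** *For $x\ge0$,*
$$
\int_0^\infty g\Big(\frac x{m_\alpha(u)}\Big)du=\frac{(x^\sigma-\alpha)_+}2,\tag{4.1}
$$
*and for $x>\alpha^{1/\sigma}$,*
$$
\int_0^{u_\alpha(x)}\frac{du}{\sqrt{x^2-m_\alpha(u)^2}}=\frac\sigma2x^{\sigma-1}.\tag{4.2}
$$

*Proof.* Put $x_0=\alpha^{1/\sigma}$. Both sides of (4.1) vanish if $x\le x_0$. Otherwise, by Fubini's theorem, the left side is
$$
\int_{x_0}^x\frac{x\,u_\alpha(m)\,dm}{m\sqrt{x^2-m^2}}
=\frac\sigma\pi\int_{x_0}^xy^\sigma\int_y^x\frac{x\,dm}{m\sqrt{(x^2-m^2)(m^2-y^2)}}\,dy .
$$
The inner integral equals $\pi/(2y)$, which proves (4.1).

The left side of (4.2) equals $\int_{x_0}^xu_\alpha'(m)(x^2-m^2)^{-1/2}dm$, so it is continuous for $x>x_0$. Its integral over $[x_0,x]$ is the left side of (4.1). Differentiation gives (4.2). ∎

For $\alpha,\beta\ge0$ we define a *profile* on $[0,1]$, its maximum and its potential by
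$$
M(u)=\min\{m_\alpha(u),m_\beta(1-u)\},\qquad b=\max M,\qquad
\Psi(x)=\int_0^1g\Big(\frac x{M(u)}\Big)du .
$$
The *rate function* is
$$
\Phi(\alpha,\beta)=\min_{z\ge b}\big\{z^\sigma-2\Psi(z)\big\}.\tag{4.3}
$$
It is symmetric, and it depends on $f$ only through $\sigma$. The potential $\Psi$ is concave on $[b,\infty)$ and smooth on $(b,\infty)$. By (4.1),
$$
\Psi(x)\le Q(x):=\tfrac12(x^\sigma-\alpha)_++\tfrac12(x^\sigma-\beta)_+\qquad(x\ge0).\tag{4.4}
$$

We call the pair $(\alpha,\beta)$ *far* if $m_\alpha(1)^\sigma>\beta$ and $m_\beta(1)^\sigma>\alpha$, and *near* otherwise. For $\sigma=1$, a pair is far exactly when $|\alpha^2-\beta^2|<\pi^2$. For a far pair, the two curves defining $M$ cross inside $(0,1)$. Hence there are $u_1,u_2>0$ with
$$
u_1+u_2=1,\qquad b=m_\alpha(u_1)=m_\beta(u_2),\qquad b^\sigma>\max\{\alpha,\beta\}.\tag{4.5}
$$

**Lemma 4.2.** *The function $\Phi$ is continuous on $[0,\infty)^2$. For a near pair, $\Phi=\min\{\alpha,\beta\}$. For a far pair, $\Phi<\min\{\alpha,\beta\}$ and $\Psi'(b+)=\sigma b^{\sigma-1}$, and the minimum in (4.3) is attained at a point $z_*>b$ satisfying*
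$$
2z_*\Psi'(z_*)=\sigma z_*^\sigma.\tag{4.6}
$$

*Proof.* The function $m_\alpha(u)$ is jointly continuous and is at least $m_0(u)$, a positive multiple of $u^{1/\sigma}$. Hence $b$ and $\Psi(x)$ depend continuously on the parameters, and $\Psi(x)\le C+\log(1+x)$ uniformly in them. The minimizers in (4.3) are therefore locally bounded, and $\Phi$ is continuous.

For a near pair we may assume $m_\beta(1)^\sigma\le\alpha$, so that $\beta<\alpha$. Then $M(u)=m_\beta(1-u)$ and $b=m_\beta(1)$. By (4.1), $2\Psi(z)\le z^\sigma-\beta$ for $z\ge b$, with equality at $b$. Thus $\Phi=\beta$.

For a far pair, (4.1) and (4.5) give $\Psi(b)=Q(b)$. Hence $\Phi\le\alpha+\beta-b^\sigma<\min\{\alpha,\beta\}$. By monotone convergence and (4.2), applied to the two pieces of $M$,
$$
\Psi'(z)=\int_0^1\frac{du}{\sqrt{z^2-M(u)^2}}\longrightarrow\sigma b^{\sigma-1}\qquad(z\downarrow b).
$$
So $z^\sigma-2\Psi(z)$ decreases near $b$, and its minimum is attained in the interior. ∎

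The weight that encodes the constraints (3.1) is
$$
W(x)=\Big(\max\{1,e^{-\alpha r}f(|x|)\}\,\max\{1,e^{-\beta r}f(|x|)\}\Big)^{1/2}.
$$

**Lemma 4.3.** *Let $\alpha,\beta>0$ be a far pair. There are real polynomials $P=P_r$, of degree between $r-\sqrt r$ and $r$, whose zeros lie in $[-Bb,Bb]$ and are symmetric about $0$, such that*
$$
|P|\le e^{o(r)}W\quad\text{on }\mathbb R,\qquad P(Bz_*)\ge e^{r\Psi(z_*)-o(r)}.
$$

*Proof.* Let $J=\lfloor\sqrt r\rfloor$ and $d=\lfloor r/J\rfloor$, and let $M_j$ be the maximum of $M$ on $[(j-1)/J,j/J]$. With $T_d$ the Chebyshev polynomial, set
$$
P(x)=\prod_{j=1}^JT_d\Big(\frac x{BM_j}\Big).
$$
We have $|T_d(y)|\le e^{dg(y)}$ on $\mathbb R$ and $T_d(y)\ge e^{dg(y)}/2$ for $y\ge1$. The second inequality and the convergence of Riemann sums give the lower bound at $Bz_*$. The first gives $\log|P(Bx)|\le r\Psi(|x|)$.

On bounded sets, $\log W(Bx)=rQ(|x|)+o(r)$ by (2.2), and (4.4) applies. For $|x|$ larger than a fixed constant,
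$$
\log W(Bx)\ge\tfrac r2\big(|x|^\sigma-\alpha-\beta\big)-C\ge r\Psi(|x|)-C,
$$
because $\Psi$ grows logarithmically. ∎

## 5. Main results

We first bound the variation under (3.1), and then construct simple graphs that attain the bound. Sections 5.3 and 5.4 are devoted to the exponential.

### 5.1. Upper bounds

**Lemma 5.1.** *Let $\mathsf d(k,S)\ge r$, and let $\varphi$ be entire with nonnegative coefficients. Let $P$ be a real polynomial of degree $D$, $1\le D\le r$, whose zeros are real and symmetric about $0$, counting multiplicities. Then*
$$
\varphi(\tilde A)_{kk}-\varphi(A)_{kk}=\sum_{s,s'}\delta A_{ss'}\iint H(x,y)\,d\mu_{ks}(x)\,d\tilde\mu_{s'k}(y),\tag{5.1}
$$
*where the kernel $H$ satisfies*
$$
|H(x,y)|\le|P(x)P(y)|\,\frac{\varphi'(\zeta)}{P(\zeta)^2}\tag{5.2}
$$
*for every $\zeta\ge\max\{|x|,|y|\}$ that exceeds all zeros of $P$.*

*Proof.* We may take $P$ monic, with zeros $X=(x_1,\dots,x_D)$. By (2.6), identity (5.1) holds with the divided difference $\varphi[x,y]$ as its kernel. Both measures annihilate polynomials of degree less than $D$. We may therefore subtract the Hermite interpolant at $X$, first in $x$ and then in $y$. This leaves
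$$
H(x,y)=P(x)P(y)\,\varphi[x,y,X,X].
$$

For the monomial of degree $n$, the last divided difference is the coefficient of $v^{n-2D-1}$ in
$$
\frac{E(v)}{(1-xv)(1-yv)},\qquad E(v)=\prod_i(1-x_iv)^{-2}=\prod_i(1-x_i^2v^2)^{-1}.
$$
The series $E$ has nonnegative coefficients. The coefficient of $v^j$ in the other factor is at most $(j+1)\zeta^j$ in modulus. Hence the divided difference is bounded in modulus by
$$
n\zeta^{n-2D-1}E(1/\zeta)=n\zeta^{n-1}/P(\zeta)^2 .
$$
Summing over the Taylor series of $\varphi$ gives (5.2). ∎

**Lemma 5.2.** *Under (3.1), $|\tilde c_k-c_k|\le\max\{1,w\}\,e^{r\Phi(\alpha,\beta)+o(r)}$.*

*Proof.* The trivial bound $e^{\alpha r}$ allows us to assume that $r$ is large. Since (5.2) is symmetric in $x$ and $y$, we estimate kernels only for $|y|\le|x|$.

*Far pairs.* Apply Lemma 5.1 to $f$ and the polynomial of Lemma 4.3, and put $z=Bz_*$. If $|x|\le z$, choose $\zeta=z$. Then (2.2) and (2.3) give
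$$
\frac{|H(x,y)|}{W(x)W(y)}\le e^{o(r)}\frac{f'(z)}{P(z)^2}\le e^{r\Phi+o(r)}.
$$

If $|x|>z$, choose $\zeta=|x|$. Then $|P(x)|=P(\zeta)$ and $f(\zeta)\le e^{r(\alpha+\beta)/2}W(x)$. By the symmetry of the zeros, $P(\zeta)/\zeta^D$ is nondecreasing for $\zeta\ge z$. So $\zeta^\sigma/P(\zeta)$ is nonincreasing there once $D\ge\sigma$. Using (2.3), we obtain
$$
\frac{|H(x,y)|}{W(x)W(y)}\le e^{r(\alpha+\beta)/2+o(r)}\frac{z^\sigma}{P(z)}
\le\exp\Big(r\Big[\frac{\alpha+\beta}2-\Psi(z_*)\Big]+o(r)\Big).
$$
The bracket is at most $\Phi$, because $\Psi(z_*)\le Q(z_*)=z_*^\sigma-(\alpha+\beta)/2$.

By (2.4), (2.5) and (3.1), the integrals of $W$ against $|\mu_{ks}|$ and $|\tilde\mu_{s'k}|$ are at most $2+K$. The claim follows from (5.1).

*Near pairs.* If $\alpha\le\beta$, then $\Phi=\alpha$ and the trivial bound suffices. Let $\beta<\alpha$, so that $\Phi=\beta$. Comparing each of $A$ and $\tilde A$ with their entrywise minimum preserves (3.1). We may thus assume $A\le\tilde A$. Write $f=f_1+f_2$, where $f_1$ contains the terms of degree at most $r^2$.

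We have $|f_1'(x)|\le Cr^2f(|x|)$, as one sees by treating $|x|\le1$ and $|x|>1$ separately. By (2.7), (2.4) and (2.5), the contribution of $f_1$ is at most
$$
\operatorname{tr}\big(\delta A\,f_1'(\tilde A)\big)\le Cr^2w\,e^{\beta r}.
$$

For $f_2$, apply Lemma 5.1 with $P(x)=x^r$, and put $Z=r^{3/(2\sigma)}$. If $|x|\le Z$, the choice $\zeta=Z$ and (2.1) give
$$
|H(x,y)|\le f_2'(Z)\le\sum_{n>r^2}n\,(C/\sqrt r)^{n/\sigma}\le e^{-r^2}.
$$
If $|x|>Z$, choose $\zeta=|x|$. Since $|y|^r\le f(|y|)/\theta_r$ and $1/\theta_r\le(Cr)^{r/\sigma}$,
$$
|H(x,y)|\le\frac{CZ^{\sigma-r}}{\theta_r}f(|x|)f(|y|)\le Cr^{3/2}(C/\sqrt r)^{r/\sigma}f(|x|)f(|y|).
$$
In both cases $|H(x,y)|\le\eta_rf(|x|)f(|y|)$, where $\eta_r^{1/r}\to0$. The contribution of $f_2$ is thus at most $(1+K)^2w\,\eta_re^{(\alpha+\beta)r}$, which is negligible. ∎

### 5.2. Extremal graphs

Fix a far pair $\alpha,\beta>0$, and let $r$ be large. Take disjoint sets of nodes
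$$
V_0=\{k\},\quad V_1,\dots,V_{r-1},\quad V_r=\{s,s'\},
$$
with sizes $n_0=1$, $n_r=2$ and
$$
n_j=\lfloor BM(j/r)/2\rfloor\qquad(0<j<r).
$$
The simple graph $G_r$ joins every node of $V_j$ to every node of $V_{j+1}$. The graph $\tilde G_r$ has the additional edge $\{s,s'\}$. Thus $\mathsf d(k,S)=r$ and $w=2$. The number $N$ of nodes is bounded by a power of $r$. All degrees, and hence both spectral radii, are at most $Bb$.

**Lemma 5.3.** *In these graphs, $c_k\le\tilde c_k\le e^{\alpha r+o(r)}$ and $c_s\le\tilde c_s\le e^{\beta r+o(r)}$. The node $s'$ has the same scores as $s$.*

*Proof.* Take $r$ so large that $B\min\{\alpha,\beta\}^{1/\sigma}\ge5$. Let $v$ be a unit eigenvector of $\tilde A$ with eigenvalue $x$, and put $\xi=|x|/B\le b$. We claim that
$$
v(k)^2\le Ne^{-r(\xi^\sigma-\alpha)},\qquad v(s)^2\le Ne^{-r(\xi^\sigma-\beta)}.\tag{5.3}
$$

For the first inequality we may assume $\xi^\sigma>\alpha$, so that $|x|\ge5$. As $x\ne0,-1$, the vector $v$ is constant on each layer. Its sums $q_j$ over the layers satisfy $q_j^2\le N$ and
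$$
q_1=xq_0,\qquad q_{j+1}+q_{j-1}=\frac x{n_j}q_j\quad(0<j<r),\qquad q_{r-1}=\frac{x-1}2q_r.\tag{5.4}
$$

Let $\vartheta_j=g(\xi/m_\alpha(j/r))$, which is nonincreasing in $j$. Let $J$ be the largest $j\le r-1$ with $m_\alpha(j/r)\le\xi$. We show by induction that $|q_{j+1}|\ge e^{\vartheta_j}|q_j|$ for $0\le j\le J$. For $j=0$ this follows from
$$
e^{\vartheta_0}\le2|x|/5\le(|x|-1)/2 .
$$
For $1\le j\le J$ we have $|x|/n_j\ge2\cosh\vartheta_j$, and hence
$$
|q_{j+1}|\ge\big(2\cosh\vartheta_j-e^{-\vartheta_{j-1}}\big)|q_j|\ge e^{\vartheta_j}|q_j|.
$$

Now $\xi\le m_\alpha((J+1)/r)$; when $J=r-1$ this holds because $b\le m_\alpha(1)$. By monotonicity and (4.1),
$$
\sum_{j=0}^J\vartheta_j\ge r\int_0^\infty g\Big(\frac\xi{m_\alpha(u)}\Big)du=\frac r2(\xi^\sigma-\alpha).
$$
Since $q_0=v(k)$ and $q_{J+1}^2\le N$, the first inequality in (5.3) follows. The second is proved in the same way, by reading (5.4) from the other end and using $m_\beta$. The initial step was written so as to cover this case too.

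Finally, $|f(x)|\le e^{r\xi^\sigma+o(r)}$ by (2.2). Multiply this by (5.3) and sum over the $N$ eigenvectors. ∎

**Lemma 5.4.** *In the same graphs, $\tilde c_k-c_k\ge e^{r\Phi(\alpha,\beta)-o(r)}$.*

*Proof.* Put $R(z)=((zI-A)^{-1})_{ks}$. We first show that, for each fixed $\zeta>b$,
$$
\frac1r\log R(B\zeta)\longrightarrow-\Psi(\zeta).\tag{5.5}
$$

Let $z=B\zeta$. The vector $(zI-A)^{-1}(e_s+e_{s'})$ is positive and constant on layers. Let $q_j$ be its layer sums, so that $q_0=2R(z)$, and put $\varrho_j=q_{j+1}/q_j$. For $0<j<r$, define $\vartheta_j>0$ by $\cosh\vartheta_j=z/(2n_j)$. The linear system then reads
$$
\varrho_0=z,\qquad\varrho_j=2\cosh\vartheta_j-\frac1{\varrho_{j-1}}\quad(0<j<r),\qquad q_r\Big(\frac z2-\frac1{\varrho_{r-1}}\Big)=1.
$$
By induction $\varrho_j\ge1$. Therefore $\log R(z)=-\sum_{j=1}^{r-1}\log\varrho_j+O(\log r)$.

We have $\vartheta_j\ge g(\zeta/b)>0$, and $\vartheta_j=g(\zeta/M(j/r))+o(1)$ uniformly in $j$. The errors
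$$
\varepsilon_j=|\varrho_j-e^{\vartheta_j}|=|e^{-\vartheta_j}-1/\varrho_{j-1}|
$$
thus satisfy $\varepsilon_1\le1$ and $\varepsilon_j\le e^{-g(\zeta/b)}(\varepsilon_{j-1}+o(1))$ for $j\ge2$. Their mean tends to zero, and (5.5) follows from the convergence of Riemann sums.

Next, let
$$
D_n=\sum_{i+j=n-1}(A^i)_{ks}(A^j)_{s'k}.
$$
By (2.6), $\tilde c_k-c_k\ge\theta_nD_n$ for every $n$. Moreover, $\sum_nD_nz^{-n-1}=R(z)^2$.

Take $z=Bz_*$ and consider the probability distribution $p_n=D_nz^{-n-1}/R(z)^2$. For small fixed real $\eta$, (5.5) and (4.6) give
$$
\frac1r\log\sum_np_ne^{\eta n}\longrightarrow2\Psi(z_*)-2\Psi(z_*e^{-\eta})=\eta\,\sigma z_*^\sigma+O(\eta^2).
$$
Markov's inequality, with both signs of $\eta$, shows that $n/r$ converges in probability to $\sigma z_*^\sigma$. So there is an $n=(\sigma z_*^\sigma+o(1))r$ with $p_n\ge1/r$. For this $n$, (2.1) gives
$$
\theta_nz^n=\Big((1+o(1))\frac{e\sigma rz_*^\sigma}n\Big)^{n/\sigma}=e^{rz_*^\sigma+o(r)}.
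$$
Hence $\theta_nD_n=p_n\theta_nz^{n+1}R(z)^2\ge e^{r(z_*^\sigma-2\Psi(z_*))-o(r)}$. ∎

We can now answer the question of Section 3.

**Theorem 5.5.** *Let $f$ be admissible, let $\alpha,\beta>0$, and let $\Phi$ be given by (4.3).*

1. *For all undirected graphs $G,\tilde G$ with nonnegative weights and every node $k$ satisfying (3.1),*
$$
|\tilde c_k-c_k|\le\max\{1,w\}\,e^{r\Phi(\alpha,\beta)+o(r)}.
$$
2. *For all large $r$ there are simple graphs $G,\tilde G$, differing by one inserted edge, and a node $k$ satisfying (3.1), such that*
$$
\tilde c_k-c_k\ge e^{r\Phi(\alpha,\beta)-o(r)}.
$$

*The rate equals $\min\{\alpha,\beta\}$ for near pairs and is strictly smaller for far pairs.*

*Proof.* Part 1 is Lemma 5.2, and the last assertion is in Lemma 4.2.

For part 2, let $(\alpha',\beta')$ be a far pair with $0<\alpha'<\alpha$ and $0<\beta'<\beta$. By Lemma 5.3, the graphs built from it satisfy (3.1) for large $r$. By Lemma 5.4, they achieve the rate $\Phi(\alpha',\beta')$. It remains to see that this rate can be made arbitrarily close to $\Phi(\alpha,\beta)$.

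If $(\alpha,\beta)$ is far, this follows from continuity, because being far is an open condition. If it is near, assume by symmetry that $\alpha_0:=m_\beta(1)^\sigma\le\alpha$. Let $\beta'\uparrow\beta$, and choose $\alpha'\to\alpha_0$ with $\beta'<\alpha'<m_{\beta'}(1)^\sigma$. These pairs are far, they satisfy $\alpha'<\alpha$, and
$$
\Phi(\alpha',\beta')\to\Phi(\alpha_0,\beta)=\beta=\Phi(\alpha,\beta).\qquad∎
$$

### 5.3. The exponential function

For the rest of Section 5, let $f=\exp$. In this case the error term in the upper bound can be removed. We use Duhamel's formula
$$
e^{\tilde A}-e^A=\int_0^1e^{tA}\,\delta A\,e^{(1-t)\tilde A}\,dt,\tag{5.6}
$$
and study the entire function $h(t)=(e^{tA})_{ks}$. It has a zero of order at least $\mathsf d(k,s)$ at the origin.

If $|\Re t|\le1/2$, the nonnegativity of $A$ and Jensen's inequality give
$$
\|e^{tA}e_k\|^2=(e^{2\Re(t)A})_{kk}\le(e^{2|\Re t|A})_{kk}\le c_k^{2|\Re t|}.
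$$
By the Cauchy–Schwarz inequality,
$$
|h(t_1+t_2)|\le c_k^{|\Re t_1|}c_s^{|\Re t_2|}\qquad\big(|\Re t_1|,|\Re t_2|\le\tfrac12\big).\tag{5.7}
$$

**Lemma 5.6.** *Let $\alpha,\beta>0$ be a far pair. Suppose that $\mathsf d(k,s)\ge r\ge1$, $c_k\le e^{\alpha r}$ and $c_s\le e^{\beta r}$. Then*
$$
0\le(e^{tA})_{ks}\le e^{r(tz-\Psi(z))}\qquad(0\le t\le1,\ z\ge b).
$$

*Proof.* We may assume $h\not\equiv0$. Put $\alpha_1=\alpha$ and $\alpha_2=\beta$, so that $b^2=\alpha_j^2+\pi^2u_j^2$ by (4.5). For $j=1,2$, define
$$
t_j(z)=\int_0^{u_j}\frac{du}{\sqrt{z^2-\alpha_j^2-\pi^2u^2}},\qquad
U_j(z)=\int_0^{u_j}g\Big(\frac z{m_{\alpha_j}(u)}\Big)du,
$$
where the square root behaves like $z$ at infinity. On $\Omega=\mathbb C\setminus[-b,b]$, the function $t_j$ is analytic and $U_j$ is harmonic. Moreover, $U_j$ is continuous on $\mathbb C$, and (4.1) gives
$$
U_j(x)=\tfrac12(|x|-\alpha_j)_+\qquad(-b\le x\le b).
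$$

In the open first quadrant we have, with principal branches,
$$
t_j(z)=\frac1\pi\arcsin\frac{\pi u_j}{\sqrt{z^2-\alpha_j^2}},
$$
and the argument of the arcsine lies in the fourth quadrant. Also $t_j(-z)=-t_j(z)$ and $t_j(\bar z)=\overline{t_j(z)}$. Hence, throughout $\Omega$,
$$
|\Re t_j|\le\tfrac12,\qquad\Re(zt_j)\ge|\Re z|\,|\Re t_j|.
$$

The formula also gives the boundary values. Let $z\to x\in[-b,b]$. If $|x|<\alpha_j$, the argument of the arcsine becomes purely imaginary, so $\Re t_j\to0$. If $|x|>\alpha_j$, it becomes real of modulus at least $1$, so $|\Re t_j|\to1/2$.

Now consider the subharmonic function
$$
F(z)=\frac1r\log\big|h(t_1(z)+t_2(z))\big|+\sum_{j=1}^2\big(U_j(z)-\Re(zt_j(z))\big)
$$
on $\Omega$. By (5.7),
$$
F(z)\le\sum_{j=1}^2\Big((\alpha_j-|\Re z|)\,|\Re t_j(z)|+U_j(z)\Big).
$$
Each summand tends to zero at every point of $[-b,b]$, including $\pm\alpha_j$. At infinity, $t_1+t_2\sim1/z$ and $U_1+U_2=\log|z|+O(1)$. Since $h(t)=O(|t|^r)$ near $0$, the function $F$ is bounded above near infinity, and it extends subharmonically to that point. The maximum principle gives $F\le0$.

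For real $\zeta>b$ we have $U_1+U_2=\Psi$ and $t_1+t_2=\Psi'$. Put $t=\Psi'(\zeta)$. By the concavity of $\Psi$,
$$
\frac1r\log h(t)\le t\zeta-\Psi(\zeta)\le tz-\Psi(z)\qquad(z\ge b).
$$
By Lemma 4.2, $\Psi'$ takes every value in $(0,1)$. The endpoints follow by continuity. ∎

**Theorem 5.7.** *Let $f=\exp$. For all $\alpha,\beta>0$ and every $r\ge1$, the conditions (3.1) imply*
$$
|\tilde c_k-c_k|\le\max\{1,w\}\,e^{r\Phi(\alpha,\beta)}.
$$

*Proof.* For a far pair, apply Lemma 5.6 with $z=z_*$ to both exponentials in (5.6). The $(k,k)$ entry of the integrand is then at most $we^{r(z_*-2\Psi(z_*))}$ in modulus.

For a near pair with $\alpha\le\beta$ the claim is trivial. If $\beta<\alpha$, let $A_0$ be the entrywise minimum of $A$ and $\tilde A$. By (2.7) and the inequality $(e^A)_{ss'}\le\sqrt{c_sc_{s'}}$, used in both graphs,
$$
|\tilde c_k-c_k|\le\operatorname{tr}\big((A-A_0)e^A\big)+\operatorname{tr}\big((\tilde A-A_0)e^{\tilde A}\big)\le we^{\beta r}.\qquad∎
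$$

### 5.4. A priori bounds and the stability of the ranking

We now eliminate the scores of the perturbed graph. Let
$$
C_S=\sum_{s\in S}c_s,
$$
and let $\omega$ be the spectral norm of the matrix $(|\delta A_{ss'}|)$. For simple graphs, $\omega$ is at most the largest number of modified edges at one node. We use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, valid for real symmetric $X$ and $Y$ [13, 23].

**Theorem 5.8.** *Let $f=\exp$, and let $G,\tilde G$ be undirected graphs with nonnegative weights. Then*
$$
\sum_{k\in V}|\tilde c_k-c_k|\le(e^\omega-1+\omega)\,C_S,\tag{5.8}
$$
*and, for every node $k$,*
$$
\Big|\log\frac{\tilde c_k}{c_k}\Big|\le\omega e^{\omega/2}\,C_S\,(3-2\sqrt2)^{\mathsf d(k,S)}.\tag{5.9}
$$
*Moreover, if $\mathsf d(k,S)\ge p$ and $\mathsf d(\ell,S)\ge q$ for integers $p,q\ge0$, then*
$$
\big|(e^{\tilde A}-e^A)_{k\ell}\big|\le\omega e^{\omega/2}\,C_S\sqrt{c_k\tilde c_\ell}\ \max_{0\le y\le1}y^p\Big(\frac{1-y}{1+y}\Big)^q,\tag{5.10}
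$$
*where $\tilde c_\ell\le c_\ell+(e^\omega-1)C_S$.*

*Proof.* Write $A=A_0+E_-$ and $\tilde A=A_0+E_+$, where $A_0$ is the entrywise minimum, and let $c_k^0$ be the scores of $A_0$. The matrices $E_\pm$ are symmetric, nonnegative and supported on $S\times S$, and their norms are at most $\omega$. By (2.7),
$$
\sum_k(c_k-c_k^0)\le\operatorname{tr}(E_-e^A)\le\omega C_S.
$$
The matrix $e^{E_+}-I$ is also supported on $S\times S$, and its norm is at most $e^\omega-1$. By the Golden–Thompson inequality,
$$
\sum_k(\tilde c_k-c_k^0)\le\operatorname{tr}\big(e^{A_0}(e^{E_+}-I)\big)\le(e^\omega-1)\sum_{s\in S}c_s^0\le(e^\omega-1)C_S.
$$
All the summands on the left are nonnegative. This proves (5.8) and the bound on $\tilde c_\ell$. It also gives $\sum_{s\in S}\tilde c_s\le e^\omega C_S$.

Since all scores are at least $1$, (5.7) shows that $|h|\le\sqrt{c_kc_s}$ on the strip $|\Re t|\le1$. The function $\tan(\pi t/4)$ maps the open strip conformally onto the unit disk and fixes $0$. The Schwarz lemma for a multiple zero gives
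$$
(e^{tA})_{ks}\le\sqrt{c_kc_s}\,\tan^p(\pi t/4)\qquad(s\in S,\ 0\le t\le1),
$$
and likewise in $\tilde G$. If $y=\tan(\pi t/4)$, then $\tan(\pi(1-t)/4)=(1-y)/(1+y)$. Also,
$$
\sum_{s,s'}|\delta A_{ss'}|\sqrt{c_s\tilde c_{s'}}\le\omega\Big(C_S\sum_{s\in S}\tilde c_s\Big)^{1/2}\le\omega e^{\omega/2}C_S.
$$
Inserting these estimates in (5.6) proves (5.10).

Finally, take $\ell=k$ and $p=q=\mathsf d(k,S)$; if this distance is infinite, then $\tilde c_k=c_k$. The maximum of $y(1-y)/(1+y)$ is $3-2\sqrt2$, attained at $y=\sqrt2-1$. Now (5.9) follows from $|\log x|\le|x^{1/2}-x^{-1/2}|$ with $x=\tilde c_k/c_k$. ∎

Inequality (5.8) gives a precise form of the intuition discussed in [20], with no assumption on distances.

**Corollary 5.9.** *In the setting of Theorem 5.8, if $c_k-c_\ell>(e^\omega-1+\omega)C_S$, then $\tilde c_k>\tilde c_\ell$. In particular, the set of the $j$ leading nodes is unchanged whenever the gap between the $j$-th and the $(j+1)$-st largest score exceeds this quantity.*

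*Proof.* By (5.8), $|\tilde c_k-c_k|+|\tilde c_\ell-c_\ell|<c_k-c_\ell$. ∎

**Corollary 5.10.** *The base in (5.9) is optimal. If $0<\kappa<3-2\sqrt2$, there are no constants $C,a\ge0$ such that*
$$
|\log(\tilde c_k/c_k)|\le C\,(C_S)^a\,\kappa^{\mathsf d(k,S)}
$$
*holds for all insertions of one edge in a simple graph.*

*Proof.* For $\alpha=\beta=0$ we have $b=\pi/2$ and
$$
\Psi(z)=\operatorname{arccosh}(z/b)+(z/b)\arcsin(b/z)\qquad(z\ge b).
$$
Hence $z_*=\sqrt2\,b$ and $\Phi(0,0)=-2\log(1+\sqrt2)=\log(3-2\sqrt2)$.

Apply the supposed inequality to the graphs in part 2 of Theorem 5.5, with $\beta=\alpha$. Since $\log(\tilde c_k/c_k)\ge(\tilde c_k-c_k)/\tilde c_k$, letting $r\to\infty$ gives
$$
\log\kappa\ge\Phi(\alpha,\alpha)-(1+a)\alpha .
$$
This is false for small $\alpha$, by the continuity of $\Phi$. ∎

## 6. Examples

**The rate for the exponential.** Let $\sigma=1$, and let $\alpha_1=\alpha$, $\alpha_2=\beta$ be a far pair of positive numbers. Then
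$$
u_1=\frac12+\frac{\beta^2-\alpha^2}{2\pi^2},\qquad u_2=1-u_1,\qquad b^2=\alpha^2+\pi^2u_1^2 .
$$
For $z>b$ and $y=\sqrt{z^2-b^2}$ we have $\pi\Psi'(z)=\sum_j\arctan(\pi u_j/y)$. Integrating from $b$, where $\Psi(b)=Q(b)$, gives
$$
\Psi(z)=\operatorname{arccosh}\frac zb+\frac1\pi\sum_{j=1}^2\Big(z\arctan\frac{\pi u_j}y-\alpha_j\arctan\frac{\pi u_jz}{\alpha_jy}\Big).
$$
Equation (4.6) becomes $z_*^2=b^2+\pi^2u_1u_2$, and
$$
\Phi(\alpha,\beta)=\frac{2\alpha}\pi\arctan\Big(\frac{z_*}\alpha\sqrt{\frac{u_1}{u_2}}\Big)
+\frac{2\beta}\pi\arctan\Big(\frac{z_*}\beta\sqrt{\frac{u_2}{u_1}}\Big)-2\operatorname{arccosh}\frac{z_*}b .
$$
The bound of Theorem 5.7 is therefore an elementary function of the distance and the scores.

**One marginal edge.** Let $f=\exp$, and insert or remove a unit edge between two nodes whose scores are at most $5$. By Theorem 5.8, the absolute variations of all the scores add up to less than $28$. Every score at distance at least $6$ from the edge varies by less than $0.05\%$. Both statements hold in every undirected network. When the spectral radius is known to be small compared with the distance, the bounds of [20] decay faster, so the two kinds of estimate complement each other.

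**Functions of order two.** For $\sigma=2$ and $\alpha=\beta=0$ we have $m_0(u)=\sqrt{2u}$, $b=1$ and
$$
\Psi(z)=z^2-z\sqrt{z^2-1}+\operatorname{arccosh}z\qquad(z\ge1).
$$
Thus $z_*^2=4/3$ and $e^{\Phi(0,0)}=1/3$. As $\alpha,\beta\to0$, the optimal decay factor per step tends to $1/3$ for every admissible function of order two.

**The resolvent.** Bounded scores do not force any decay for $f(x)=(1-x/4)^{-1}$. Take the unweighted path on the nodes $0,\dots,2p$, with $k=0$ and $s=2p$, and let $R_0$ be $f$ of its adjacency matrix. Its diagonal entries are at most $2$.

Add a loop of weight $\gamma<4/(R_0)_{pp}$ at the middle node, and call the resulting graph $G$. By the Sherman–Morrison formula,
$$
R=f(A)=R_0+\eta R_0e_pe_p^TR_0,\qquad\eta=\frac\gamma{4-\gamma(R_0)_{pp}}.
$$
The number $\eta$ takes all positive values, so we can choose $\gamma$ with $\eta(R_0)_{kp}^2=1$. Then $c_k=c_s\le3$ and $1\le R_{ks}\le3$.

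Now insert a unit loop at $s$. The matrix $4I-\tilde A$ is still positive definite, and
$$
f(\tilde A)=R+Re_se_s^TR/(4-c_s).
$$
Hence $\tilde c_k,\tilde c_s\le12$, while $\tilde c_k-c_k\ge1/4$ for every $p$.

**Directed graphs.** Symmetry cannot be dropped either. Let $f=\exp$, and take a directed cycle of length $n$ with one edge of weight $1$ and all others of weight $(n!)^{1/(n-1)}$. Every score equals
$$
\sum_{j\ge0}\frac{(n!)^j}{(jn)!}\in[2,e].
$$
Removing the unit edge lowers every score to $1$, regardless of the distance. On the other hand, the hub and authority scores of [4] are the exponential centralities of an undirected bipartite graph. Our results apply to them, with distances measured in that graph.

## 7. Conclusion

For undirected networks and admissible entire functions, the scores of a node and of the perturbed nodes, together with their distance, control the variation of its centrality. We have determined the exact exponential order of this variation in the worst case. The order is attained by one edge in a simple graph, and distance improves it only beyond an explicit threshold.

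For the exponential, the original scores are enough. They bound the total variation of the centralities, certify the leading part of the ranking when its gap is large enough, and yield decay with the optimal base $3-2\sqrt2$.

Two questions remain. We have not determined the worst case for the communicabilities $f(A)_{k\ell}$ with $k\ne\ell$ [10], for which we give only the upper bound (5.10) when $f=\exp$. It would also be useful to know for which other admissible functions the scores of the perturbed graph can be eliminated, as in Theorem 5.8.
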